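# Sharp identification of effects of sustained interventions under parallel trends, without positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel trends g-formula identifies the mean outcome under a sustained treatment plan while allowing some unmeasured confounding. It requires that every unit start on the plan and that some units remain on it after every covariate history. We determine exactly what is identified when these two requirements are dropped. Without positivity, the sharp bounds solve two optimal stopping problems and reduce to the g-formula when positivity holds. For bounded outcomes they can shrink to a point even if no unit completes the plan, and they yield every testable implication of the model. For unbounded outcomes, positivity is necessary for point identification. We also give sharp results when some units start off the plan, when the outcome can occur only once, and when parallel trends holds approximately. For known treatment probabilities, a stopped weighting estimator is minimax optimal within a factor of eight, for every sample size and length of follow-up. For estimated probabilities, we give doubly robust inference that does not assume positivity.

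## 1 Introduction

Policy and clinical questions often ask what would have happened had a whole population stayed on a treatment plan. The g-formula of Robins (1986) answers them when all confounders are measured. Renson et al. (2023, Lemma 1) showed that a modified g-formula answers them under parallel trends, conditional on covariates that may respond to earlier treatment. Their result has four hypotheses: the stable unit treatment value assumption (SUTVA), parallel trends, positivity, and a design in which all units start on the plan. Under similar assumptions, Shahn et al. (2022) and Dukes et al. (2026) identify structural nested mean models, and Illenberger et al. (2024) derive efficient estimators. The nonparametric identification results in all these papers assume positivity. That assumption fails whenever some history forces discontinuation, and whenever all units eventually leave the plan.

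Outside difference-in-differences (DID), positivity failures are often handled by assigning worst-case outcomes to unsupported histories, following Manski (1990); see Khan et al. (2023) and Susmann et al. (2025). Sharp longitudinal bounds are available under deterministic rescue treatment (Tamano, 2026) and under confounding that lasts one period (Alvarez and Ferrando, 2026). Within DID, bounds have mainly addressed violations of parallel trends (Manski and Pepper, 2018; Rambachan and Roth, 2023). It is also known that parallel trends can imply probabilities outside $[0,1]$ (Athey and Imbens, 2006), which Roth and Sant'Anna (2023) use to test a distributional version of the assumption.

This paper replaces Lemma 1 of Renson et al. with a complete description of the identified set, for any number of periods and arbitrary covariates. To our knowledge it is the first such description. Worst-case imputation is not sharp in this model. Units who left the plan early share a trend with those who stayed, but they sit at a different outcome level, so the outcome range constrains that trend a second time. We combine these constraints using optimal stopping (Snell, 1952) and a backward and forward construction like those used in martingale selection (Jouini and Kallal, 1995; Rokhlin, 2006). These tools are classical; the reduction of the causal problem to them and its consequences are our contribution.

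Section 2 sets out notation and an example. Section 3 gives the identification results and Section 4 the estimators. Section 5 treats mortality outcomes, Section 6 gives extensions, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Data

At times $t=0,\dots,\tau$ we observe covariates $W_t$, a discrete treatment $A_t$ and an integrable outcome $Y_t$, in that order. Overbars denote histories, and units are independent copies of $O=(\overline W_\tau,\overline A_\tau,\overline Y_\tau)$. Fix a plan $\overline a^*$, write $Y_t^*=Y_t(\overline a^*)$, and let $\mu_t=E(Y_t^*)$. The time of discontinuation is
$$S=\min\{k:A_k\ne a_k^*\},\qquad \min\emptyset=\infty .$$
The design is a *staggered discontinuation design* if $\Pr(S>0)=1$.

Let $\nu_k(\cdot)=\Pr(\overline W_k\in\cdot\,,\ S\ge k)$. Statements about functions of $\overline W_k$ hold $\nu_k$-almost everywhere. Define $\pi_k=\Pr(S>k\mid \overline W_k,S\ge k)$ and
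$$E_k=E(\cdot\mid \overline W_k,S\ge k),\qquad E_k^1=E(\cdot\mid \overline W_k,S>k),\qquad E_k^0=E(\cdot\mid \overline W_k,S=k).$$
Here $E_k^1$ is defined on $\{\pi_k>0\}$ and $E_k^0$ on $\{\pi_k<1\}$. We have $E_k=\pi_kE_k^1+(1-\pi_k)E_k^0$, where a term with zero weight is omitted.

*Positivity through $t$* means that $\pi_k>0$ for $k=1,\dots,t$. We do not assume it. Let
$$L_k=\prod_{j=1}^k\pi_j^{-1}\in[1,\infty],\qquad R_k=I(S>k)L_k,\qquad \rho_t=1-E(R_t),$$
with $L_0=1$ and $R_k=0$ on $\{S\le k\}$. Under a staggered discontinuation design, $\rho_t$ is the share of the population that inverse probability weighting fails to represent.

### 2.2 Motivating example

Renson et al. study stay-at-home orders in U.S. states. Seven states had no order at baseline and were excluded. Of the other 43, only California kept its order past June 2020. A national analysis, or a longer one, would therefore run into the two requirements removed here.

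A small example shows what can still be learned. Let $\tau=2$, let outcomes be binary, and let $U$ and $W_1$ be independent fair coins, with no other covariates. Suppose $Y_0=Y_1=U$. A unit discontinues at time 1 with probability $p\ge 1/2$ if $U=W_1$, and with probability $1-p$ otherwise. All remaining units discontinue at time 2.

No unit reveals $Y_2^*$, and filling the last term of the g-formula with its extreme values gives $\mu_2\in[0,1]$. We will see that the identified set is $[p-\tfrac12,\tfrac32-p]$. It is $[0.4,0.6]$ when $p=0.9$ and a single point when $p=1$.

## 3 Identification

We use the following assumptions.

**Assumption 1** (SUTVA). $Y_t^*=Y_t$ on $\{S>t\}$, for $t=0,\dots,\tau$.

**Assumption 2** (Parallel trends). For $1\le t\le\tau$ and $0\le k\le t$,
$$E_k(Y_t^*-Y_{t-1}^*)=E_k^1(Y_t^*-Y_{t-1}^*)\quad\text{on }\{\pi_k>0\}.$$

This is the parallel trends assumption of Renson et al., imposed wherever both sides are defined. It says nothing at a history after which no unit continues.

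**Assumption 3** (Outcome space). $Y_t$ and $Y_t^*$ are integrable and lie in a known closed set $\mathcal Y_t\subseteq\mathbb R$, with infimum $l_t$ and supremum $u_t>l_t$.

Taking $\mathcal Y_t=\mathbb R$ imposes no range restriction. We call the outcomes *bounded* if every $l_t$ and $u_t$ is finite.

A *compatible model* is a law for $(O,Y_0^*,\dots,Y_\tau^*)$ that satisfies Assumptions 1–3 and reproduces the law of $O$. The *identified set* of a parameter is the set of its values over all compatible models.

For $k\ge1$, define
$$b_k=E_k^0(Y_{k-1}),\qquad T_kf=E_k^1\{Y_k-Y_{k-1}+f(\overline W_{k+1})\}.$$
In words, $b_k$ is the last on-plan mean of the units who discontinue at time $k$, and $T_k$ is one step of the parallel trends g-formula. Starting from $m^-_{t+1,t}=m^+_{t+1,t}=0$, define for $k=t,\dots,1$
$$m^-_{k,t}=\max\{l_t-b_k,\ T_km^-_{k+1,t}\},\qquad m^+_{k,t}=\min\{u_t-b_k,\ T_km^+_{k+1,t}\}.\tag{1}$$
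The first entry is omitted where $\pi_k=1$, and the second where $\pi_k=0$. Put $\psi_t^\pm=E(Y_0+m^\pm_{1,t})$.

A *discontinuation rule* $g$ is a sequence of functions $g_k(\overline W_k)\in\{0,1\}$, where 1 means continue. The chosen action has probability $p_k=g_k\pi_k+(1-g_k)(1-\pi_k)$. The rule is *supported* if $p_k>0$ for all $k\le t$. For such a rule and a constant $c$, let $Q^g_{t+1}=0$ and
$$Q_k^g=\begin{cases}T_kQ^g_{k+1},&g_k=1,\\ c-b_k,&g_k=0,\end{cases}\qquad\quad \psi_t^g(c)=E(Y_0+Q_1^g).$$
This is the parallel trends g-formula for the dynamic regime $g$, computed after replacing every outcome from time $S$ onward by $c$.

**Theorem 1** (Parallel trends g-formula without positivity). *Consider a staggered discontinuation design.*

*(i) If a compatible model exists, the identified set of $(\mu_1,\dots,\mu_\tau)$ is*
$$\mathbb R^\tau\cap\prod_{t=1}^\tau[\psi_t^-,\psi_t^+].$$

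*(ii) For bounded outcomes, a compatible model exists if and only if*
$$m^-_{k,t}\le m^+_{k,t}\qquad(1\le k\le t\le\tau).\tag{2}$$

*(iii) For bounded outcomes, $\psi_t^-=\max_g\psi_t^g(l_t)$ and $\psi_t^+=\min_g\psi_t^g(u_t)$, where $g$ ranges over supported rules.*

Appendix A contains the proof; here is the idea. The remaining trend $m_{k,t}=E_k(Y_t^*-Y_{k-1})$ is shared by the units who continue and the units who discontinue at time $k$. The first group gives
$$m_{k,t}=T_km_{k+1,t}\quad\text{on }\{\pi_k>0\},\tag{3}$$
and the second gives
$$l_t\le b_k+m_{k,t}\le u_t\quad\text{on }\{\pi_k<1\}.\tag{4}$$
Propagating these constraints backward yields (1). A forward construction then builds a compatible model for every value between the bounds.

**Corollary 1** (The role of positivity). *Suppose Assumptions 1–3 hold under a staggered discontinuation design, and fix $t\ge1$.*

*(a) Under positivity through $t$, both $\psi_t^-$ and $\psi_t^+$ equal the parallel trends g-formula,*
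$$E(Y_0)+\sum_{k=1}^tE\{E_1^1\cdots E_k^1(Y_k-Y_{k-1})\}.$$

*(b) If $\mathcal Y_t$ is unbounded, $\mu_t$ is point identified if and only if positivity holds through $t$.*

*(c) For bounded outcomes, $\psi_t^+-\psi_t^-\le(u_t-l_t)\rho_t$.*

*(d) Suppose outcomes are bounded and $\Pr(S>t)=0$. If $E_k^0(Y_{k-1})=E_k^1(Y_{k-1})$ on $\{0<\pi_k<1\}$ for every $k=1,\dots,t$, the identified set of $\mu_t$ is $[l_t,u_t]$. Otherwise $l_t<\psi_t^-\le\psi_t^+<u_t$.*

Part (a) recovers Lemma 1 of Renson et al., and part (b) is its converse. The right side of (c) is the width obtained by worst-case imputation. Part (d) says that when nobody completes the plan, the data are informative exactly when discontinuation is selective on outcome levels.

In the example of Section 2.2, the two groups at time 1 have lagged means $p$ and $1-p$, in an order that depends on $W_1$. Hence $m^+_{1,2}=1-p=-m^-_{1,2}$, which gives the stated interval. Supported rules that ignore $W_1$ give only $[0,1]$.

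We next remove the design requirement. If $\Pr(S=0)>0$ and every $\mathcal Y_t=\mathbb R$, no $\mu_t$ is identified, because adding one constant to all potential outcomes on $\{S=0\}$ preserves compatibility. So consider bounded outcomes. On $\{\pi_0>0\}$, let $m^\pm_{0,0}=0$ and $m^\pm_{0,t}=E_0^1(m^\pm_{1,t})$, and put
$$x^-=\max_{0\le s\le\tau}(l_s-m^+_{0,s}),\qquad x^+=\min_{0\le s\le\tau}(u_s-m^-_{0,s}).$$

**Theorem 2** (Arbitrary baseline treatment). *For bounded outcomes and any design, a compatible model exists if and only if (2) holds and $x^-\le x^+$ on $\{0<\pi_0<1\}$. The identified set of $\mu_t$ is then $[E(v_t^-),E(v_t^+)]$, where $v_t^\pm$ are the following functions of $W_0$.*

- *Where $\pi_0=0$, $v_t^-=l_t$ and $v_t^+=u_t$.*
- *Where $\pi_0=1$, $v_t^\pm=E_0^1(Y_0)+m^\pm_{0,t}$.*
- *Elsewhere,*
$$v_t^-=\pi_0E_0^1(Y_0)+\min_{x\in[x^-,x^+]}\{(1-\pi_0)x+\max(m^-_{0,t},\,l_t-x)\},$$
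$$v_t^+=\pi_0E_0^1(Y_0)+\max_{x\in[x^-,x^+]}\{(1-\pi_0)x+\min(m^+_{0,t},\,u_t-x)\}.$$

*The two optima occur at the points of $[x^-,x^+]$ nearest to $l_t-m^-_{0,t}$ and $u_t-m^+_{0,t}$, respectively.*

Here $x$ is the unknown baseline counterfactual mean of the units who start off the plan. It is shared across periods, so later data can tighten the bounds at earlier times. For instance, suppose outcomes lie in $[0,1]$ and $\pi_k>0$ for all $k\ge0$. Then $m^-_{0,s}=m^+_{0,s}=:m_{0,s}$, and every $\mu_t$ has an identified interval of width
$$E\big[(1-\pi_0)\{1-(\max_sm_{0,s}-\min_sm_{0,s})\}\big].$$

## 4 Estimators

In this section the design is a staggered discontinuation design, outcomes lie in $[0,1]$, and follow-up ends at the target time $t=\tau$.

### 4.1 Stopped inverse probability of treatment weighted estimator

In a finite sample, a very small $\pi_k$ is nearly as harmful as a zero. We therefore stop weighting once the cumulative weight exceeds a threshold $\lambda\ge1$. Let $\widetilde R_k=R_kI(L_k\le\lambda)$ and $D_k=\widetilde R_{k-1}I(L_k>\lambda)$. The estimator $\widehat\mu_\lambda$ is the sample mean of
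$$Z=Y_0+\sum_{k=1}^t\{\widetilde R_k(Y_k-Y_{k-1})+D_k(\tfrac12-Y_{k-1})\}.$$
Define
$$G(\lambda)=\rho_t+E\{R_t\min(R_t/\lambda,1)\}.$$
This function is continuous and nonincreasing, and it equals 1 for $\lambda\le1$. So the equation $\delta=G(n\delta)$ has a unique solution $\delta_n\in[1/n,1]$.

**Theorem 3** (Minimax error). *Fix any law of $(\overline W_t,\overline A_t)$ and treat it as known. Over all models with this marginal that satisfy Assumptions 1–3, and for every sample size $n$,*
$$\tfrac3{16}\,\delta_n\ \le\ \inf_{\widehat\mu}\ \sup\ \{E(\widehat\mu-\mu_t)^2\}^{1/2}\ \le\ \tfrac32\,\delta_n .$$
*The estimator $\widehat\mu_\lambda$ with $\lambda=n\delta_n$ satisfies the upper bound. Moreover $\delta_n\to\rho_t$, and $\delta_n=O(n^{-1/2})$ if and only if positivity holds and $E(R_t^2)<\infty$.*

The constants do not depend on $t$, although the g-formula has $t$ weighted increments. For a single unconfounded treatment, switching from weighting to imputation was proposed by Wang et al. (2017) and shown to be minimax rate-optimal by Ma et al. (2021).

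### 4.2 Doubly robust estimator

By Theorem 1(iii), every supported rule gives valid bounds, so a poorly learned rule costs only width. Ji et al. (2023) use duality in the same way for other partially identified parameters. A learned rule may be unsupported, so for $c\in\{0,1\}$ we extend the definition of $Q_k^g$ by setting $Q_k^g=2c-1$ where $p_k=0$.

Fix $\epsilon\in(0,1/2]$. From an independent training sample, obtain estimates $\widehat\pi_k\in[0,1]$, a rule $g$, and estimates $\widehat Q_k\in[-t,t]$ of $Q_k^g$. We require
$$\widehat p_k=g_k\widehat\pi_k+(1-g_k)(1-\widehat\pi_k)\ge\epsilon .$$
One of the two actions always meets this requirement. Set $\varphi_{t+1}=0$ and, on $\{S\ge k\}$,
$$\varphi_k=\widehat Q_k+\frac{g_kI(S>k)}{\widehat p_k}(Y_k-Y_{k-1}+\varphi_{k+1}-\widehat Q_k)+\frac{(1-g_k)I(S=k)}{\widehat p_k}(c-Y_{k-1}-\widehat Q_k).$$
The estimator $\widehat\psi(c)$ is the sample mean of $Y_0+\varphi_1$. It is an augmented weighting estimator of the type studied by Bang and Robins (2005) and Illenberger et al. (2024). Below, $\|\cdot\|$ is the $L^2(\nu_k)$ norm and expectations condition on the training sample.

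**Proposition 1** (Inference without positivity).

*(i) Every rule satisfies $\psi_t^g(0)\le\psi_t^-$ and $\psi_t^g(1)\ge\psi_t^+$. For a constant $C$ depending only on $t$ and $\epsilon$,*
$$|E\widehat\psi(c)-\psi_t^g(c)|\le C\sum_{k=1}^t\|\widehat\pi_k-\pi_k\|\,\big\{\|p_k(\widehat Q_k-Q_k^g)\|+\|\widehat\pi_k-\pi_k\|\big\}.\tag{5}$$
*The left side is zero if, for each $k$, either $\widehat\pi_k=\pi_k$ or $\widehat Q_k=Q_k^g$.*

*(ii) Let $q_k^0,q_k^1$ be the two entries of the minimum in (1). Let $g_k$ minimize estimates $\widehat q_k^{\,a}$ over the actions $a$ with estimated probability at least $\epsilon$. Suppose $\pi_k\in\{0,1\}\cup[2\epsilon,1-2\epsilon]$ and, for some $C_0,\kappa>0$ and all $x>0$,*
$$\nu_k(0<\pi_k<1,\ 0<|q_k^1-q_k^0|\le x)\le C_0x^\kappa .$$
*Put $\xi_k=I(0<\pi_k<1)\sum_a|\widehat q_k^{\,a}-q_k^a|$. Then, for a constant $C'$ depending only on $t,\epsilon,C_0$,*
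$$\psi_t^g(1)-\psi_t^+\le C'\sum_{k=1}^t\big\{\|\widehat\pi_k-\pi_k\|^2+\|\xi_k\|^{(2+2\kappa)/(2+\kappa)}\big\}.\tag{6}$$
*The symmetric statement holds for the lower bound.*

Use a separate rule for each value of $c$. Suppose the right side of (5) is $o_p(n^{-1/2})$ and the variances of the summands stay away from zero. The summands are uniformly bounded, so the Berry–Esseen theorem applies conditionally on the training sample. The lower $1-\alpha/2$ Wald limit for $c=0$ and the upper one for $c=1$ then enclose $[\psi_t^-,\psi_t^+]$ with asymptotic probability at least $1-\alpha$.

If the right side of (6) is also $o_p(n^{-1/2})$, the estimator is asymptotically normal around the sharp bound. The histories at which positivity fails need not be known. The margin condition in (ii) is borrowed from work on optimal treatment rules (Luedtke and van der Laan, 2016).

## 5 Mortality outcomes

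In the application of Renson et al., $Y_t$ indicates death during week $t$. A person dies at most once, which links the periods. Under this restriction the bounds of Theorem 1 remain valid but need not be sharp. We now give the exact joint identified set.

Take $\mathcal Y_t=\{0,1\}$ and define, on $\{\pi_k>0\}$ and $\{\pi_k<1\}$ respectively,
$$e_{k,t}=m^-_{k,t}-T_km^-_{k+1,t}\ge0,\qquad c_k=1-E_k^0\Big(\sum_{j<k}Y_j\Big)-\sum_{j=k}^\tau(b_k+m^-_{k,j}).$$
Set $r_{k+1,k}=0$ for every $k$. For $k=\tau,\dots,1$ and $t\ge k$, let
$$r_{k,t}=\min\Big[c_k,\ \min_{t\le s\le\tau}\Big\{E_k^1(r_{k+1,s})-\sum_{j=k}^se_{k,j}\Big\}\Big],$$
with entries omitted as in (1).

**Theorem 4** (Single-event outcomes). *Consider a staggered discontinuation design with $\sum_tY_t\le1$, and require compatible models to satisfy $\sum_tY_t^*\le1$. Such a model exists if and only if $r_{k,k}\ge0$ for $k=1,\dots,\tau$. The identified set of $(\mu_1,\dots,\mu_\tau)$ is then given by the $2\tau$ inequalities*
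$$\mu_t\ge\psi_t^-,\qquad\sum_{j=1}^t(\mu_j-\psi_j^-)\le E(r_{1,t})\qquad(t=1,\dots,\tau).$$

This set is a translate of the polytope studied by Stanley and Pitman (2002). Since $r_{1,t}$ is nondecreasing in $t$, the sharp interval for cumulative mortality over weeks $1,\dots,t$ starts at $\sum_{j=1}^t\psi_j^-$ and has length $E(r_{1,t})$. Subtracting it from observed cumulative mortality gives sharp bounds on lives saved per person.

## 6 Extensions

### 6.1 Violations of parallel trends

The sensitivity analysis of Renson et al. specifies the deviation from parallel trends and assumes positivity. Suppose instead that Assumption 2 is replaced by
$$|E_k^0(Y_t^*-Y_{k-1})-E_k^1(Y_t^*-Y_{k-1})|\le\gamma_{k,t}(\overline W_k)\quad\text{on }\{0<\pi_k<1\},\tag{7}$$
for $1\le k\le t\le\tau$ and known finite functions $\gamma_{k,t}\ge0$. Suppressing $(k,t)$, write $q_0^-=l_t-b_k$, $q_0^+=u_t-b_k$ and $q_1^\pm=T_km^\pm_{k+1,t}$. On $\{0<\pi_k<1\}$, replace (1) by
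$$m^-_{k,t}=(1-\pi_k)\max(q_0^-,q_1^--\gamma)+\pi_k\max(q_1^-,q_0^--\gamma),$$
$$m^+_{k,t}=(1-\pi_k)\min(q_0^+,q_1^++\gamma)+\pi_k\min(q_1^+,q_0^++\gamma).$$

**Proposition 2** (Sharp sensitivity bounds). *Consider bounded outcomes and a staggered discontinuation design. A model compatible with (7) exists if and only if $q_0^-\le q_1^++\gamma$ and $q_1^-\le q_0^++\gamma$ on $\{0<\pi_k<1\}$ for all $k\le t$. The identified set is then $\prod_t[E(Y_0+m^-_{1,t}),E(Y_0+m^+_{1,t})]$.*

### 6.2 Dynamic regimes

Treatment enters our arguments only through $S$. For a plan that assigns $a_k^*(\overline W_k)$, define $S$ as the first time at which $A_k\ne a_k^*(\overline W_k)$. All results then hold unchanged, so they also extend Lemma 2 of Renson et al.

## 7 Discussion

We have characterized what parallel trends implies about intervention-specific means when units may start off the plan and may be certain to leave it. For unrestricted outcomes, the design and positivity conditions of Renson et al. are both necessary for point identification. For bounded outcomes, both can be dropped, and explicit recursions give sharp bounds and all testable implications.

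There are several limitations. The gain over worst-case imputation relies on additive trends in groups near the edge of the outcome range, where that assumption may be least credible. Proposition 2 should therefore accompany applications. Theorem 3 treats the treatment probabilities as known, and Sections 4, 5 and 6.1 retain the staggered discontinuation design. We have not developed a formal test of (2) or studied the estimators by simulation.

## Appendix A: Proofs of Theorem 1 and Corollary 1

The law of $\overline W_k$ on $\{S>k\}$ is $\pi_k\,d\nu_k$. Hence $E_k^1$ is well defined and monotone on $\{\pi_k>0\}$, and bounded functions of $\overline W_k$ factor out of it. Also $E_k^1=E_k^1E_{k+1}$ and $\int\pi_kE_k^1(f)\,d\nu_k=\int f\,d\nu_{k+1}$.

A *trend system for $t$* is a sequence $m_{k,t}\in L^1(\nu_k)$, $k=1,\dots,t$, that satisfies (3) and (4) with $m_{t+1,t}=0$.

**Lemma A1** (Reduction). *In any compatible model, $m_{k,t}=E_k(Y_t^*-Y_{k-1})$ is a trend system. Conversely, given one trend system for each $t\ge1$, one can construct potential outcomes on $\{S>0\}$ that have these trends and satisfy Assumptions 1 and 3, and Assumption 2 for $k\ge1$.*

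*Proof.* On $\{S\ge k\}$ we have $Y_{k-1}^*=Y_{k-1}$. By summing or differencing over $t$, Assumption 2 at a given $k\ge1$ is therefore equivalent to
$$E_k(Y_t^*-Y_{k-1})=E_k^1(Y_t^*-Y_{k-1})\quad\text{on }\{\pi_k>0\},\text{ for all }t\ge k.\tag{A1}$$
The right side equals $T_km_{k+1,t}$, by iterated expectation if $k<t$ and by Assumption 1 if $k=t$. This gives (3). The decomposition of $E_k$ and (A1) give $E_k^0(Y_t^*-Y_{k-1})=m_{k,t}$ on $\{\pi_k<1\}$. Thus $b_k+m_{k,t}=E_k^0(Y_t^*)$, which gives (4).

For the converse, take a real number $d\in[l_t,u_t]$. Let $F_{t,d}$ be the law with mean $d$ supported on the nearest points of $\mathcal Y_t$ weakly below and above $d$. It depends measurably on $d$. Its absolute first moment is $|d|$ unless the two points have opposite signs. That can happen in only one gap of $\mathcal Y_t$, so the moment is at most $|d|$ plus a constant.

Set $Y_t^*=Y_t$ on $\{S>t\}$. On $\{S=k\}$ with $1\le k\le t$, draw $Y_t^*$ from $F_{t,d}$ with $d=b_k+m_{k,t}$. Assumptions 1 and 3 hold, and $E_k^0(Y_t^*-Y_{k-1})=m_{k,t}$. Backward induction using (3) gives $E_k^1(Y_t^*-Y_{k-1})=T_km_{k+1,t}=m_{k,t}$, and hence $E_k(Y_t^*-Y_{k-1})=m_{k,t}$. This proves (A1). ∎

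For the rest of this appendix, fix $t$ and omit it from the subscripts of $m$.

**Lemma A2** (Forward construction). *Let $f_k^-\le f_k^+$ belong to $L^1(\nu_k)$ for $k=1,\dots,t$, and let $f^\pm_{t+1}=0$. Suppose $T_kf^-_{k+1}\le f_k^-$ and $f_k^+\le T_kf^+_{k+1}$ on $\{\pi_k>0\}$. Then any measurable $m_1\in[f_1^-,f_1^+]$ extends to a solution of (3) with $m_k\in[f_k^-,f_k^+]$ for all $k$.*

*Proof.* Given $m_k\in[f_k^-,f_k^+]$, set
$$\theta_k=\frac{m_k-T_kf^-_{k+1}}{T_kf^+_{k+1}-T_kf^-_{k+1}},\qquad m_{k+1}=f^-_{k+1}+\theta_k(f^+_{k+1}-f^-_{k+1}).$$
Take $\theta_k=0$ where $\pi_k=0$ or the denominator vanishes. Then $\theta_k\in[0,1]$. Since $\theta_k$ depends only on $\overline W_k$, we have $T_km_{k+1}=m_k$ on $\{\pi_k>0\}$. ∎

*Proof of Theorem 1.* By backward induction from (3) and (4), every trend system satisfies
$$m_k^-\le m_k\le m_k^+.\tag{A2}$$
The same induction shows that (1) is well defined, possibly with infinite values, whenever a trend system exists: $m_{k+1}^+$ has an integrable lower bound and $m^-_{k+1}$ an integrable upper bound. If $u_t<\infty$, then also
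$$m_k^+\le E_k(u_t-Y_{k-1}).\tag{A3}$$
Indeed $T_km^+_{k+1}\le E_k^1(u_t-Y_{k-1})$, by induction or, for $k=t$, because $Y_t\le u_t$. The minimum in (1) is at most the average of its entries with weights $1-\pi_k$ and $\pi_k$, which gives (A3).

(i) By Lemma A1, the identified set is the product over $t$ of the sets of values of $E(Y_0+m_1)$ over trend systems for $t$. By (A2), these values lie in $[\psi_t^-,\psi_t^+]$. Fix one trend system $m$. By symmetry, it suffices to attain every real number between $E(Y_0+m_1)$ and $\psi_t^+$.

Suppose $u_t<\infty$. Then $m^+_k$ is integrable by (A2) and (A3). Apply Lemma A2 with $f^-=m$ and $f^+=m^+$, starting from any convex combination of $m_1$ and $m_1^+$. The resulting sequence is at least $m$ and at most $m^+$, so it satisfies both inequalities in (4).

Suppose $u_t=\infty$. Define $\zeta_{t+1}=0$, and let $\zeta_k=1$ on $\{\pi_k=0\}$ and $\zeta_k=E_k^1(\zeta_{k+1})$ elsewhere. Then
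$$1-\zeta_k=E_k\{I(S>k)\pi_k^{-1}(1-\zeta_{k+1})\},$$
so $E(\zeta_1)=\rho_t$. By induction, $m_k^+=m_k$ where $\zeta_k=0$, and $m_k^+=\infty$ elsewhere. If $\rho_t=0$, then $\psi_t^+=E(Y_0+m_1)$ and there is nothing to prove. If $\rho_t>0$, the trend systems $m+c\zeta$, $c\ge0$, attain every larger value.

(ii) Necessity follows from Lemma A1 and (A2). For sufficiency, apply Lemma A2 with $f^\pm=m^\pm$. Any sequence between $m^-$ and $m^+$ satisfies (4), so Lemma A1 gives a compatible model.

(iii) With $c=u_t$, induction gives $Q_k^g\ge m_k^+$ for every supported rule. Equality holds for the rule that selects a smallest available entry in (1). The lower bound is symmetric. ∎

*Proof of Corollary 1.* (a) Under positivity, (3) determines the trend system. Expanding the recursion gives the displayed formula.

(b) The function $\zeta_k$ vanishes if and only if $\pi_k>0$ and $\zeta_{k+1}$ vanishes. So $\rho_t=0$ exactly when positivity holds through $t$. If $\rho_t>0$, the proof of Theorem 1(i) shows that the identified set contains a half-line.

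(c) For the rule $g_k=I(\pi_k>0)$, we have $\psi_t^g(u_t)-\psi_t^g(l_t)=(u_t-l_t)E(\zeta_1)$. Apply Theorem 1(iii).

(d) Let $J_k=E_k(u_t-Y_{k-1})-m_k^+\ge0$. Since $\pi_t=0$, we have $J_t=0$. For $k<t$,
$$J_k=\pi_kE_k^1(J_{k+1})+\big\{(1-\pi_k)(u_t-b_k)+\pi_kT_km^+_{k+1}-m_k^+\big\}.$$
The term in braces is nonnegative, so $\int J_k\,d\nu_k\ge\int J_{k+1}\,d\nu_{k+1}$. Hence $u_t-\psi_t^+=E(J_1)$ is zero exactly when all $J_k$ vanish. If $J_{k+1}=0$, then $T_km^+_{k+1}=u_t-E_k^1(Y_{k-1})$. In that case $J_k=0$ exactly when $b_k=E_k^1(Y_{k-1})$ on $\{0<\pi_k<1\}$. The same condition characterizes $\psi_t^-=l_t$. ∎

## Appendix B: Proof of Theorem 2

In a compatible model, Lemma A1 and (A2) give (2). They also give
$$m_{0,s}:=E_0^1(Y_s^*-Y_0)\in[m^-_{0,s},m^+_{0,s}].$$
On $\{0<\pi_0<1\}$, let $x=E_0^0(Y_0^*)$. Assumption 2 at $k=0$ is equivalent to $E_0^0(Y_s^*)=x+m_{0,s}$ there, for all $s$. Consequently
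$$\max(m^-_{0,s},l_s-x)\le m_{0,s}\le\min(m^+_{0,s},u_s-x)\qquad(0\le s\le\tau),\tag{B1}$$
$$E(Y_t^*\mid W_0)=\pi_0E_0^1(Y_0)+(1-\pi_0)x+m_{0,t}.\tag{B2}$$
Given (2), the intervals in (B1) are all nonempty exactly when $x\in[x^-,x^+]$. This proves necessity and shows that $v_t^-\le E(Y_t^*\mid W_0)\le v_t^+$. The cases $\pi_0\in\{0,1\}$ are immediate.

Conversely, on $\{0<\pi_0<1\}$ choose any measurable $x\in[x^-,x^+]$ and $m_{0,s}$ satisfying (B1). On $\{\pi_0=1\}$ choose any measurable $m_{0,s}\in[m^-_{0,s},m^+_{0,s}]$. For $s\ge1$, write $m_{0,s}=(1-\theta_s)m^-_{0,s}+\theta_sm^+_{0,s}$ with $\theta_s(W_0)\in[0,1]$. Put $m_{1,s}=(1-\theta_s)m^-_{1,s}+\theta_sm^+_{1,s}$, so that $E_0^1(m_{1,s})=m_{0,s}$.

Lemmas A2 and A1 now supply potential outcomes on $\{S>0\}$. On $\{S=0\}$, draw $Y_s^*$ from $F_{s,d}$. Take $d=x+m_{0,s}$ where $\pi_0>0$, and any $d\in[l_s,u_s]$ where $\pi_0=0$. The resulting model is compatible and satisfies (B2).

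The objective defining $v_t^+$ has slope $1-\pi_0$ to the left of $u_t-m^+_{0,t}$ and slope $-\pi_0$ to its right. This gives the stated maximizer, which is measurable. The minimizer is found in the same way, so both endpoints are attained. With the law of $O$ fixed, the assumptions are preserved under mixtures, so all intermediate values are attained too. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Let $\lambda=n\delta_n$ and $B(x)=1-E\{R_tI(R_t\le x)\}$. Direct calculation gives
$$B(\lambda)\le G(\lambda),\qquad\int_0^\lambda B(x)\,dx=\lambda G(\lambda).$$

*Bias.* For bounded $X$,
$$E(\widetilde R_kX)=E\{(\widetilde R_{k-1}-D_k)E_k^1(X)\}.$$
Taking $X=1$ and summing gives $\sum_kE(D_k)=B(\lambda)$. Taking $X=Y_t^*-Y_{k-1}$ and using (A1) gives
$$E\{\widetilde R_{k-1}(Y_t^*-Y_{k-1})\}=E\{D_k(Y_t^*-Y_{k-1})+\widetilde R_k(Y_k-Y_{k-1})+\widetilde R_k(Y_t^*-Y_k)\}.$$
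Summing over $k$ yields $\mu_t-E(Z)=\sum_kE\{D_k(Y_t^*-\tfrac12)\}$. So the absolute bias is at most $\delta_n/2$.

*Variance.* Let $K$ be the largest $k\le t$ with $\widetilde R_k>0$. Summation by parts gives
$$Z-\tfrac12=\Big(L_K-\sum_{k=1}^tD_k\Big)(Y_K-\tfrac12)-\sum_{k=1}^K(L_k-L_{k-1})(Y_{k-1}-\tfrac12).$$
Here only $D_{K+1}$ can be nonzero, and it then equals $L_K$. Since $L_k$ is nondecreasing, $|Z-\tfrac12|\le L_K\le\lambda$. For $1\le x<\lambda$, splitting on the first time the weight exceeds $x$ gives
$$x\Pr(L_K>x)\le\sum_kE\{R_kI(L_{k-1}\le x<L_k)\}\le\sum_kE\{R_{k-1}I(L_{k-1}\le x<L_k)\}=B(x).$$
The last step is the identity for $\sum_kE(D_k)$ at threshold $x$. The bound also holds for $x<1$, where $B(x)=1$. Therefore
$$\operatorname{var}(Z)\le E(L_K^2)=\int_0^\lambda2x\Pr(L_K>x)\,dx\le2\lambda G(\lambda)=2n\delta_n^2 .$$
The mean squared error is thus at most $\delta_n^2/4+2\delta_n^2=9\delta_n^2/4$.

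*Lower bound.* Let $h_{t+1}=\tfrac14\min(L_t/\lambda,1)$. Define two observed laws as follows. All outcomes are zero, except that on $\{S>t\}$ the outcome $Y_t$ is Bernoulli with mean $\tfrac12\pm h_{t+1}$. Let $h_k=\tfrac14$ on $\{\pi_k=0\}$ and $h_k=E_k^1(h_{k+1})$ elsewhere.

Then $\tfrac12\pm h_k$ is a trend system for $t$, and zero is a trend system for each earlier time. Also $E(h_1)=\rho_t/4+E(R_th_{t+1})=G(\lambda)/4$. By Lemma A1, the two laws have compatible models with $\mu_t=\tfrac12\pm\delta_n/4$. Their Hellinger affinity for one observation is
$$1-E\big[I(S>t)\{1-(1-4h_{t+1}^2)^{1/2}\}\big]\ge1-4E\{I(S>t)h_{t+1}^2\}\ge1-\frac{G(\lambda)}{4\lambda}=1-\frac1{4n}.$$
For $n$ observations, with densities $f_\pm$, the affinity is therefore at least $3/4$. Minimizing pointwise and applying Cauchy–Schwarz, the average of the two mean squared errors of any estimator is at least
$$\Big(\frac{\delta_n}4\Big)^2\int\frac{2f_+f_-}{f_++f_-}\ \ge\ \Big(\frac{\delta_n}4\Big)^2\Big(\int\sqrt{f_+f_-}\Big)^2\ \ge\ \Big(\frac{3\delta_n}{16}\Big)^2 .$$

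*Limits.* We have $n\delta_n^2=\int_0^\lambda B\ge1$, so $\lambda\ge\sqrt n$ and $\delta_n=G(\lambda)\to\rho_t$. Finally, $n\delta_n^2=\lambda\rho_t+E\{R_t\min(R_t,\lambda)\}$ is bounded exactly when $\rho_t=0$ and $E(R_t^2)<\infty$. ∎

*Proof of Proposition 1.* (i) By (A3), $m^+_{k,t}\le1$. So the induction proving $Q_k^g\ge m^+_{k,t}$ for $c=1$ also covers histories with $p_k=0$. The case $c=0$ is symmetric.

Let $\beta_k=E_k(\varphi_k)-Q_k^g$ and $\beta_{t+1}=0$. Taking conditional expectations gives
$$\beta_k=\Big(1-\frac{p_k}{\widehat p_k}\Big)(\widehat Q_k-Q_k^g)+\frac{g_k\pi_k}{\widehat p_k}E_k^1(\beta_{k+1}),$$
including where $p_k=0$. Hence
$$\epsilon\int|\beta_k|\,d\nu_k\le\int|\widehat\pi_k-\pi_k|\,|\widehat Q_k-Q_k^g|\,d\nu_k+\int|\beta_{k+1}|\,d\nu_{k+1}.$$
The bias is $E(\beta_1)$, so this proves double robustness. Next, $\epsilon\le p_k+|\widehat\pi_k-\pi_k|$ and $|\widehat Q_k-Q_k^g|\le2t$. Therefore
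$$\epsilon|\widehat Q_k-Q_k^g|\le p_k|\widehat Q_k-Q_k^g|+2t|\widehat\pi_k-\pi_k|.$$
Substituting, applying Cauchy–Schwarz and iterating over $k$ gives (5).

(ii) Let $H_k=Q_k^g-m^+_{k,t}\in[0,2t]$. The set $\{|\widehat\pi_k-\pi_k|\ge\epsilon\}$ has $\nu_k$-measure at most $\epsilon^{-2}\|\widehat\pi_k-\pi_k\|^2$. Outside this set, the eligible actions are exactly those with positive probability, and
$$H_k=(q_k^{g_k}-m^+_{k,t})+g_kE_k^1(H_{k+1}).$$
There $g_k=1$ implies $\pi_k\ge2\epsilon$, so the second term integrates to at most $(2\epsilon)^{-1}\int H_{k+1}\,d\nu_{k+1}$.

The first term is nonzero only if both actions are available and $0<|q_k^1-q_k^0|\le\xi_k$. It then equals $|q_k^1-q_k^0|$. Splitting at $|q_k^1-q_k^0|=x$ bounds its integral by $C_0x^{1+\kappa}+\|\xi_k\|^2/x$. The term vanishes if $\|\xi_k\|=0$; otherwise take $x=\|\xi_k\|^{2/(2+\kappa)}$. Iterating over $k$ gives (6). ∎

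## Appendix D: Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* Let $\alpha_k=1-E_k^0(\sum_{j<k}Y_j)$. Lemma A1 holds for single-event models with (4) replaced by
$$b_k+m_{k,t}\ge0\quad(t\ge k),\qquad\sum_{t=k}^\tau(b_k+m_{k,t})\le\alpha_k\qquad\text{on }\{\pi_k<1\}.\tag{D1}$$
Necessity holds because $b_k+m_{k,t}=E_k^0(Y_t^*)$. For the construction, consider a unit with $S=k$. If it has had no event, give it one at time $t\ge k$ with probability $(b_k+m_{k,t})/\alpha_k$, and none with the remaining probability. Otherwise give it no further event.

For a vector $r$ indexed by consecutive times, let
$$\Pi(r)=\Big\{z\ge0:\ \sum_{j\le t}z_j\le r_t\text{ for all }t\Big\}.$$
Write $z_{k,t}=m_{k,t}-m^-_{k,t}$, so that $z_{k+1,k}=0$. Then (3) becomes
$$z_{k,t}+e_{k,t}=E_k^1(z_{k+1,t})\qquad(t\ge k),\tag{D2}$$
and the second inequality in (D1) becomes $\sum_tz_{k,t}\le c_k$.

*Necessity.* By (A2), $z_{k,t}\ge0$. Suppose $z_{k+1,\cdot}\in\Pi(r_{k+1,\cdot})$, which is trivial for $k=\tau$. For $k\le t\le s$, on $\{\pi_k>0\}$,
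$$\sum_{j=k}^tz_{k,j}\le\sum_{j=k}^sz_{k,j}\le E_k^1(r_{k+1,s})-\sum_{j=k}^se_{k,j}.$$
On $\{\pi_k<1\}$ the left side is also at most $c_k$. Hence $z_{k,\cdot}\in\Pi(r_{k,\cdot})$, and in particular $r_{k,k}\ge0$. Taking expectations at $k=1$ gives the stated inequalities.

*Sufficiency.* We use the following decomposition. Let $r$ be a bounded, nonnegative, nondecreasing random vector. Let $\mathcal E$ be a conditional expectation, and let $v\in\Pi(\mathcal Er)$ be measurable with respect to the conditioning variables. Define successively
$$\theta_t=\frac{v_t}{\mathcal Er_t-\sum_{j<t}v_j}\in[0,1],\qquad z_t=\theta_t\Big(r_t-\sum_{j<t}z_j\Big),$$
with $0/0=0$. Because $r$ is nonnegative and nondecreasing, induction on $t$ gives $z\in\Pi(r)$. Because $\theta_t$ factors out of $\mathcal E$, the same induction gives $\mathcal Ez=v$.

Each $r_{k,t}$ is nondecreasing in $t$, and it is nonnegative when $r_{k,k}\ge0$. Given $\mu$ satisfying the stated inequalities, the decomposition yields $z_{1,\cdot}\in\Pi(r_{1,\cdot})$ with $E(z_{1,t})=\mu_t-\psi_t^-$.

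Now suppose $z_{k,\cdot}\in\Pi(r_{k,\cdot})$. Then (D1) holds at $k$, since $m^-_{k,t}\ge-b_k$ and $r_{k,\tau}\le c_k$. On $\{\pi_k>0\}$, the definition of $r_{k,t}$ gives
$$z_{k,\cdot}+e_{k,\cdot}\in\Pi\{E_k^1(r_{k+1,\cdot})\},$$
with coordinates $k,\dots,\tau$. The decomposition yields $z_{k+1,\cdot}\in\Pi(r_{k+1,\cdot})$ satisfying (D2), and $z_{k+1,k}=0$ because $r_{k+1,k}=0$. Iterating over $k$ and applying the modified Lemma A1 completes the proof. ∎

*Proof of Proposition 2.* In any model satisfying (7), let $v_a=E_k^a(Y_t^*-Y_{k-1})$ and $m_{k,t}=(1-\pi_k)v_0+\pi_kv_1$. Iterated expectation gives $v_1=T_km_{k+1,t}$. If $m_{k+1,t}\in[m^-_{k+1,t},m^+_{k+1,t}]$, then on $\{0<\pi_k<1\}$ the pair $(v_0,v_1)$ lies in the polygon
$$\{q_0^-\le v_0\le q_0^+,\quad q_1^-\le v_1\le q_1^+,\quad|v_0-v_1|\le\gamma\}.$$
Given $q_1^-\le q_1^+$, this polygon is nonempty exactly under the two stated inequalities. It then has a coordinatewise least point, with coordinates $\max(q_a^-,q^-_{1-a}-\gamma)$, and a greatest point, with coordinates $\min(q_a^+,q^+_{1-a}+\gamma)$. Their weighted averages are $m^-_{k,t}$ and $m^+_{k,t}$. Where $\pi_k\in\{0,1\}$, only one coordinate is present and (1) applies. Backward induction proves necessity and the validity of the bounds.

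Conversely, under the stated inequalities, backward induction shows that all the polygons are nonempty and that $m^-_{k,t}\le m^+_{k,t}$. Given $m_{k,t}$ between these bounds, choose the point $(v_0,v_1)$ on the segment joining the least and greatest points whose weighted average is $m_{k,t}$. Choose $m_{k+1,t}\in[m^-_{k+1,t},m^+_{k+1,t}]$ with $T_km_{k+1,t}=v_1$, by the interpolation in Lemma A2. On $\{S=k\}$, draw $Y_t^*$ from $F_{t,b_k+v_0}$.

The induction in Lemma A1 shows that the resulting model has these values of $v_0$ and $v_1$, so it satisfies (7). The construction is separate for each $t$ and may start from any $m_{1,t}\in[m^-_{1,t},m^+_{1,t}]$. This gives the whole product set. ∎
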